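# Counting Large-Margin Classifiers in the Hilbert Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

How many hyperplanes must be fixed in advance so that every data set lying in a Hilbert ball of radius $R$, and separable with Hilbert margin $\gamma$, is separated by one of them? We show that in any fixed dimension $d\ge2$,
$$O\big(e^{2(d-1)(R-\gamma)}/\min(\gamma,1)^d\big)$$
hyperplanes suffice for every convex body. This is tight in the worst case once $R-\gamma$ exceeds a constant depending on $d$. Hyperbolic space has exponent $d$ in place of $2(d-1)$. Thus, for $d\ge3$, the geometry with the fastest volume growth is not the one with the most classifiers, and we construct a single convex body that attains the exponent $2(d-1)$ as $R\to\infty$. For fixed $d$ and $\gamma$, we also determine the worst-case mistake bound of deterministic online classification up to an additive $O(\log R)$.

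**Keywords and phrases** Support vector machines, Hilbert geometry, Macbeath regions, metric entropy, online learning

## 1 Introduction

A support vector machine (SVM) separates two point sets by a hyperplane that is as far from them as possible. One reason to want a large margin is that there are few essentially different large-margin classifiers. In fixed dimension $d$, a list of $O((R/\gamma)^d)$ hyperplanes contains a separator for every data set of Euclidean radius $R$ and margin $\gamma$. Such lists underlie approximate range searching [7] and online learning algorithms [11].

Acharya, Gezalyan, Vanecek, Mount, and Arya [2] introduced the SVM problem in the *Hilbert geometry* of a convex body $\Omega\subset\mathbb R^d$. (Definitions appear in Section 2.) They solved it for polytopes in fixed dimension, and Acharya, Gezalyan, and Mount [1] later approximated the optimum in time polynomial in the dimension. These papers show how to find a large Hilbert margin. Here we ask how much such a margin restricts the classifier.

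Fix $o\in\operatorname{int}(\Omega)$ and $R\ge\gamma>0$. An *instance* is a pair of nonempty finite subsets $A,B$ of the Hilbert ball $B^H(o,R)$ that are separated by a hyperplane at Hilbert distance at least $\gamma$ from every point of $A\cup B$. A *catalog* is a set of hyperplanes that contains a strict separator for every instance. Let $N_\Omega(o,R,\gamma)$ be the minimum size of a catalog. Its logarithm is the number of bits needed to store a classifier that is correct on the training data.

Throughout, $\kappa=\min(\gamma,1)$. Constants hidden by $O$, $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $d$, unless stated otherwise. Converting Hilbert margins to Euclidean ones gives $N_\Omega\lesssim e^{2dR}/\kappa^d$, and we know of no better earlier bound for general bodies. Our main result is the exact order of the worst case.

► **Theorem 1.** *Fix $d\ge2$.*

- *(i) For every convex body $\Omega\subset\mathbb R^d$, every $o\in\operatorname{int}(\Omega)$, and all $R\ge\gamma>0$,*
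$$N_\Omega(o,R,\gamma)\lesssim e^{2(d-1)(R-\gamma)}/\kappa^d .$$
- *(ii) There is a constant $R_0(d)$ such that, whenever $R\ge\gamma+R_0$, some $\Omega$ and $o$ attain this bound up to a constant factor. For $d\ge3$, $\Omega$ can be taken to be a polytope.*

For comparison, elementary estimates (Lemma 13) show that an ellipsoid, whose geometry is hyperbolic, has $N_\Omega\asymp e^{d(R-\gamma)}/\kappa^d$ in the same range. For a fixed polytope, $N_\Omega$ grows only polynomially in $R$, so the polytope in Theorem 1(ii) must depend on $R$. Nevertheless, one convex body attains the exponent at all large radii.

► **Theorem 2.** *For every $d\ge3$ there are a convex body $\Omega\subset\mathbb R^d$ and a point $o$ with the following property. For each $\gamma>0$ there is $c>0$ such that, for all sufficiently large $R$,*
$$N_\Omega(o,R,\gamma)\ge c\,e^{2(d-1)R}/R^{d+2}.$$
*In particular, $\lim_{R\to\infty}\frac1R\ln N_\Omega(o,R,\gamma)=2(d-1)$.*

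In *online classification*, a learner who knows $\Omega,o,R,\gamma$ receives points of $B^H(o,R)$ one at a time and predicts each label before seeing it. The labels are promised to come from a halfspace whose boundary is at Hilbert distance at least $\gamma$ from all the points.

► **Theorem 3.** *Fix $d\ge2$ and $\gamma>0$, and let constants depend on both. For every $\Omega$ and $o$, some deterministic learner makes at most $\frac{2(d-1)}{\ln2}R+O(1)$ mistakes. For every large $R$ there are $\Omega$ and $o$ for which every deterministic learner can be forced to make $\frac{2(d-1)}{\ln2}R-O(\log R)$ mistakes.*

### 1.1 Related Work and Techniques

The corresponding question for points, rather than hyperplanes, concerns the *volume entropy*, the exponential growth rate of the volume of balls. Tholozan [15] and Vernicos and Walsh [16] proved that it never exceeds the hyperbolic value $d-1$. Our results show that the analogous statement for classifiers holds in the plane and fails in every higher dimension. Arya and Mount [4] study coverings by Hilbert balls. Mistake bounds for perceptrons in hyperbolic space appear in [5, 14].

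The exponent arises as follows. Let $\varepsilon=e^{-2R}$, and consider a polytope with about $\sigma^{1-d}$ vertices whose normal cones have angular radius $\sigma$. At depth $\varepsilon$ beneath a vertex, unit Hilbert balls have Euclidean diameter $O(\varepsilon/\sigma)$. A typical hyperplane passes this close to a vertex when $\sigma^{1-d}\varepsilon/\sigma\approx1$. Hyperplanes are then resolved to precision $\varepsilon^{(d-1)/d}$, so about $\varepsilon^{1-d}$ of them are needed.

For the upper bound, we must show that no body has more sharp features than this. Our argument is a weighted, continuous version of the volume-sensitive bound on Macbeath regions of Arya, Arya, da Fonseca, and Mount [3]. We derive it from the universal barrier of Nesterov and Nemirovskii [12]. Theorem 2 uses a Cantor set of vertices and the second-moment method from Kaufman's proof of Marstrand's projection theorem [8].

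Section 2 collects preliminaries. Sections 3 and 4 prove the upper and lower bounds, Section 5 treats ellipsoids and polytopes, and Section 6 treats online classification.

## 2 Mathematical Preliminaries

Let $\mathbb B$ be the Euclidean unit ball and $\mathbb S$ its boundary. We write $K^\circ$ for the polar of $K$, and $H(n)=\max_{x\in\Omega}\langle n,x\rangle$ for the support function of $\Omega$.

### 2.1 The Funk and Hilbert Distances

For distinct $p,q\in\operatorname{int}(\Omega)$, let $q'$ be the point where the ray from $p$ through $q$ leaves $\Omega$. The Funk and Hilbert distances are
$$d^F(p,q)=\ln\frac{|p-q'|}{|q-q'|},\qquad d^H(p,q)=\frac{d^F(p,q)+d^F(q,p)}2 .$$
The Hilbert metric is projectively invariant, and segments are geodesics [13]. Birkhoff's formula (see [1, 13]) states that
$$d^F(p,q)=\max_u\ \ln\frac{u(p)}{u(q)},\tag{1}$$
where $u$ ranges over nonzero affine functions that are nonnegative on $\Omega$. It is immediate from the definition that if $\Omega$ contains Euclidean balls of radii $a$ and $b$ about $p$ and $q$, then
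$$d^H(p,q)\le\tfrac12\ln\big[(1+|p-q|/a)(1+|p-q|/b)\big].\tag{2}$$

We call $(\Omega,o)$ *normalized* if $o=0$ and $\frac1d\mathbb B\subseteq\Omega\subseteq\mathbb B$. This can always be arranged. Translate $o$ to $0$, and let $s$ be the center of the John ellipsoid of $\Omega^\circ$. The projective map $x\mapsto x/(1-\langle s,x\rangle)$ takes $\Omega$ to $(\Omega^\circ-s)^\circ$, and John's theorem supplies a linear map that finishes the job. These maps preserve $N_\Omega$.

Let $\delta(p)$ be the Euclidean distance from $p$ to $\partial\Omega$, and let $\Omega_\tau=\{p\in\Omega:\delta(p)\ge\tau\}$. Since $d^F\le2d^H$, a normalized body satisfies
$$B^H(o,R)\subseteq(1-e^{-2R})\Omega\subseteq\Omega_{e^{-2R}/d}.\tag{3}$$

### 2.2 On Macbeath Regions and Margins

The *Macbeath region* of $p\in\operatorname{int}(\Omega)$ is $M(p)=\Omega\cap(2p-\Omega)$. Let $V(p)$ be its volume. For a vector $a$ and an affine function $f$, define
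$$w_p(a)=\max_{x\in M(p)}\langle a,x-p\rangle,\qquad \|f\|_p=\max_{x\in M(p)}|f(x)|=|f(p)|+w_p(\nabla f).$$
Note that $w_p(a)\ge\delta(p)|a|$. If $p\pm v\in\Omega$ and $0\le\lambda<1$, then $d^H(p,p+\lambda v)\le\operatorname{artanh}\lambda$. Hence, if the zero set of $f$ is at Hilbert distance at least $\kappa$ from $p$, then
$$|f(p)|\ge\tfrac\kappa2\,w_p(\nabla f),\qquad\text{and so}\qquad|f(p)|\ge\tfrac\kappa3\|f\|_p.\tag{4}$$

The next lemma provides the change of variables that drives the upper bound.

► **Lemma 4.** *Let $\Omega$ be normalized, $F(q)=\ln\operatorname{vol}((\Omega-q)^\circ)$, and $\xi(q)=\nabla F(q)$. Then:*

- *(i) $\xi$ is injective, and $V(q)^{-2}\lesssim\det\nabla^2F(q)$;*
- *(ii) $1+|\xi(q)|\asymp1/\delta(q)$;*
- *(iii) if $\xi(q)\ne0$ and $n=\xi(q)/|\xi(q)|$, then $H(n)-\langle n,q\rangle\lesssim\delta(q)$.*

**Proof.** Let $K=(\Omega-q)^\circ$, let $z$ be uniform in $K$, and let $\Sigma=\mathbb E\,zz^T$. The substitution $z=y/(1-\langle q,y\rangle)$ gives
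$$\operatorname{vol}(K)=\int_{\Omega^\circ}(1-\langle q,y\rangle)^{-d-1}dy.$$
Differentiating, we obtain $\xi=(d+1)\mathbb Ez$ and
$$\nabla^2F=(d+1)(d+2)\Sigma-(d+1)^2(\mathbb Ez)(\mathbb Ez)^T\succeq\Sigma .$$
Thus $F$ is strictly convex and $\xi$ is injective.

If a seminorm attains its maximum over $K$ at $z_0$, then it is at least half of that maximum on $\frac34z_0+\frac14K\subseteq K$. This set has probability $4^{-d}$. Hence $v^T\Sigma v\ge4^{-d-1}\max_K\langle z,v\rangle^2$. Since $q+v\in M(q)$ exactly when $\max_K|\langle z,v\rangle|\le1$, we get $V(q)\gtrsim(\det\Sigma)^{-1/2}$. This proves (i).

We have $\max_K|z|=1/\delta(q)$, so $|\xi|\le(d+1)/\delta(q)$ and, by the same observation, $\mathbb E|z|\gtrsim1/\delta(q)$. Also $|z|/d\le1+\langle z,q\rangle$ on $K$, because $\frac1d\mathbb B\subseteq\Omega$. Taking expectations proves (ii).

Finally, $\mathbb Ez\in K$ implies $H(n)-\langle n,q\rangle\le\min(2,(d+1)/|\xi|)$. Now (iii) follows from (ii). ◀

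## 3 The Upper Bound

In this section we prove Theorem 1(i). Assume that $\Omega$ is normalized, and set
$$R'=R-\gamma+\kappa,\qquad\tau=e^{-2R'}/d,\qquad\eta=\kappa/(216d^4).$$
Let $\mathcal F$ be the set of functions $f(x)=\langle a,x\rangle-b$ with $|a|=1$, carrying the product measure of $\mathbb S\times\mathbb R$. Let $\mathcal F_0$ consist of those that vanish somewhere in $\Omega$. For $g\in\mathcal F_0$, define
$$U(g)=\{f\in\mathcal F:\ \|f-g\|_p\le\eta\|g\|_p\text{ for all }p\in\Omega_\tau\}.$$
We show that a maximal family of disjoint sets $U(g)$ yields a catalog, and then bound the size of such a family.

### 3.1 From Packings to Catalogs

► **Lemma 5.** *Suppose that the zero set of $f\in\mathcal F_0$ separates an instance with margin at least $\gamma$, and that $f(o)\ge0$. If $g\in\mathcal F_0$ and $U(f)\cap U(g)\ne\emptyset$, then the zero set of $g+\kappa\tau/6$ strictly separates the instance.*

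**Proof.** For $q\in\Omega_\tau$ we have $\|f-g\|_q\le\eta(\|f\|_q+\|g\|_q)$, and hence $\|f-g\|_q\le3\eta\|f\|_q$.

Let $p$ be a data point. If $d^H(o,p)\le R'$, put $q=p$. Otherwise, let $q$ be the point of the segment $op$ with $d^H(o,q)=R'$. In both cases $d^H(p,q)\le\gamma-\kappa$. So $q$ is on the same side of the hyperplane as $p$, at Hilbert distance at least $\kappa$ from it. By (3), $q\in\Omega_\tau$. By (4),
$$|f(q)|\ge\kappa\|f\|_q/3\ge\kappa\tau/3.$$

If $q\ne p$, then $\kappa=1$, and the definition of $d^H$ gives $e^{2R'}\le2d/|q-q'|$, where $q'$ is the point at which the ray $op$ leaves $\Omega$. So in both cases $|p-q|\le2d^2\kappa\tau$. Since $M(q)$ contains the ball of radius $\tau$ about $q$,
$$|g(p)-f(p)|\le2d^2\|f-g\|_q\le6d^2\eta\|f\|_q\le\frac{|f(q)|}{12d^2}.$$

If $f(p)>0$, then $0<f(q)\le f(p)+2d^2\kappa\tau$, and therefore $g(p)>-\kappa\tau/6$. If $f(p)<0$, then $f(p)\le f(q)<0$ because $f(o)\ge0$. Therefore $g(p)<-|f(q)|/2\le-\kappa\tau/6$. ◀

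For $f\in\mathcal F$ and $q\in\operatorname{int}(\Omega)$, let $\omega_q(f)$ be the Euclidean diameter of $\{x\in\Omega:|f(x)|\le18\|f\|_q\}$. Define
$$I=\int_{\Omega_{\tau/2}}\int_{\mathcal F}\frac{\omega_q(f)}{\|f\|_q^d\,V(q)}\,df\,dq .$$
The weight $\omega_q$ discounts hyperplanes that merely graze $\Omega$. Without it, we would lose a logarithmic factor.

► **Lemma 6.** *For every $g\in\mathcal F_0$, the functions $f\in U(g)$ contribute $\gtrsim\kappa^d$ to $I$.*

**Proof.** Let $p_0$ minimize $\|g\|_p$ over $\Omega_\tau$, and let $\rho=\|g\|_{p_0}\le2$. Let $\omega$ be the diameter of $S=\{x\in\Omega:|g(x)|\le2\rho\}$. Then $\rho\lesssim\omega\le2$.

For $x\in\Omega$, the point $p_0+\frac{\rho}{\rho+|g(x)|}(x-p_0)$ lies in $S$. Hence $|x-p_0|\le\omega(1+|g(x)|/\rho)$. Let $Q$ be the set of $f\in\mathcal F$ with
$$|f(p_0)-g(p_0)|\le\eta\rho/3,\qquad|\nabla f-\nabla g|\le\eta\rho/(3\omega).$$
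Its measure is $\gtrsim(\eta\rho)^d/\omega^{d-1}\gtrsim(\eta\rho)^d/\omega$. Every $f\in Q$ satisfies $|f-g|\le\frac\eta3(2\rho+|g|)$ on $\Omega$. By the choice of $p_0$, this gives $Q\subseteq U(g)$. It also gives $|f|\le3\rho$ on $S$ and $\rho/2\le\|f\|_{p_0}\le2\rho$.

Now let $q\in p_0+\frac12(M(p_0)-p_0)$, a set of volume $2^{-d}V(p_0)$. By convexity,
$$\tfrac12(M(p_0)-p_0)\subseteq M(q)-q\subseteq\tfrac32(M(p_0)-p_0).$$
Therefore $q\in\Omega_{\tau/2}$, $V(q)\lesssim V(p_0)$, and $\frac13\|f\|_{p_0}\le\|f\|_q\le2\|f\|_{p_0}$. For $f\in Q$ we get $\rho/6\le\|f\|_q\le4\rho$, and hence $\omega_q(f)\ge\omega$. The integrand is thus $\gtrsim\omega/(\rho^dV(p_0))$ on a set of measure $\gtrsim V(p_0)(\eta\rho)^d/\omega$. ◀

### 3.2 Evaluating the Integral

We first show that caps are small on average. For $n\in\mathbb S$, define
$$C(n,s)=\{x\in\Omega:\langle n,x\rangle\ge H(n)-s\},\qquad D(n)=\sup_{s>0}s^{-1/4}\operatorname{diam}C(n,s).$$

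► **Lemma 7.** $\int_{\mathbb S}D(n)\,dn\lesssim1$.

**Proof.** Let $0<s\le1$ and $\lambda=\sqrt s$, and let $e$ be a coordinate vector. Suppose that $x,x'\in C(n,s)$ and that $y$ is a positive multiple of $n$ with $1\le|y|\le2$. Then
$$\lambda\langle e,x-x'\rangle\le H(y+\lambda e)+H(y-\lambda e)-2H(y)+4s .$$
Since $H$ is convex and 1-Lipschitz, the second difference on the right is nonnegative, and its integral along any line parallel to $e$ is at most $2\lambda^2$.

Integrating over $1\le|y|\le2$ and summing over $e$ gives $\int_{\mathbb S}\operatorname{diam}C(n,s)\,dn\lesssim\sqrt s$. The lemma follows from
$$D(n)\lesssim1+\sum_{j\ge0}2^{j/4}\operatorname{diam}C(n,2^{-j}).\qquad◀$$

► **Lemma 8.** $I\lesssim\tau^{1-d}$.

**Proof.** Fix $q$ with $\xi(q)\ne0$, and put $n=\xi(q)/|\xi(q)|$ and $w=w_q$. Write $a^\perp$ for the projection of $a$ onto $n^\perp$.

Let $f=\langle a,\cdot\rangle-b\in\mathcal F$. If $x\in\Omega$ and $|f(x)|\le18\|f\|_q$, then $|\langle a,x-q\rangle|\le19\|f\|_q$. One of $\pm a$ is within $\sqrt2|a^\perp|$ of $n$. Lemma 4(iii) and $\delta(q)\le\|f\|_q$ therefore give $H(n)-\langle n,x\rangle\lesssim\|f\|_q+|a^\perp|$. Consequently,
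$$\omega_q(f)\lesssim D(n)\big(\|f\|_q^{1/4}+|a^\perp|^{1/4}\big).$$
Recall that $\|f\|_q=|\langle a,q\rangle-b|+w(a)$. Integrating over $b$, we obtain
$$\int_{\mathcal F}\frac{\omega_q(f)}{\|f\|_q^d}\,df\lesssim D(n)\int_{\mathbb S}\big(w(a)^{1/4}+|a^\perp|^{1/4}\big)w(a)^{1-d}\,da.\tag{5}$$

Let $L=(M(q)-q)^\circ=\{x:w(x)\le1\}$, and let $L'$ be its projection onto $n^\perp$. For $x\in L$ we have $w(x/|x|)\le1/|x|$. Using polar coordinates, and then integrating along lines parallel to $n$, the last integral in (5) is
$$\lesssim\int_L\frac{1+|x^\perp|^{1/4}}{|x|^{5/4}}\,dx\lesssim\int_{L'}\big(|y|^{-1/4}+1\big)\,dy\lesssim\operatorname{vol}_{d-1}(L').$$
The final step uses $L\supseteq\mathbb B$.

The body $L$ contains $\pm n/w(n)$. Steiner symmetrization in direction $n$ thus gives $\operatorname{vol}_{d-1}(L')\le\frac d2w(n)\operatorname{vol}(L)$. Moreover, $w(n)\le H(n)-\langle n,q\rangle\lesssim\delta(q)$, and $\operatorname{vol}(L)\lesssim1/V(q)$ by John's theorem. So the left side of (5) is $\lesssim D(n)\delta(q)/V(q)$.

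Finally, we change variables from $q$ to $\xi$. By Lemmas 4 and 7,
$$I\lesssim\int_{\Omega_{\tau/2}}D\Big(\frac{\xi}{|\xi|}\Big)\frac{\det\nabla^2F(q)}{|\xi|}\,dq\le\int_{|\xi|\le O(1/\tau)}D\Big(\frac{\xi}{|\xi|}\Big)\frac{d\xi}{|\xi|}\lesssim\tau^{1-d}.\qquad◀$$

By Lemmas 6 and 8, every set $G\subseteq\mathcal F_0$ for which the sets $U(g)$ are pairwise disjoint has size $O(\kappa^{-d}\tau^{1-d})$. Take a maximal such $G$. By Lemma 5, the zero sets of the functions $g+\kappa\tau/6$, for $g\in G$, form a catalog. Since $\tau\asymp e^{-2(R-\gamma)}$, this establishes Theorem 1(i).

## 4 The Lower Bounds

In this section $o=0$, but $\Omega$ need not be normalized.

### 4.1 Pinning a Hyperplane

Let $x_1,\dots,x_d$ be the vertices of a regular simplex inscribed in the equator $\mathbb S\cap\{z_d=0\}$. Let $\lambda_j(z)$ be the barycentric coordinates of the vertical projection of $z$. For $y\in\mathbb R^d$, put
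$$f_y(z)=z_d-\sum_j\lambda_j(z)y_j .$$
Note that $f_{y+s\mathbf 1}=f_y-s$. Let $P_i$ be the Euclidean ball of radius $\alpha$ about $x_i$. For a constant $\Lambda\ge1$ and all $y$,
$$|\nabla f_y-e_d|\le\Lambda\|y\|_\infty,\qquad\Big|\sum_j\lambda_j(z)y_j-y_i\Big|\le\Lambda\alpha\|y\|_\infty\quad(z\in P_i).\tag{6}$$
We always take $\alpha\le\alpha_0:=1/(100\Lambda)$.

If $\|y\|_\infty\le\alpha/8$, then $f_y$ vanishes at a point of $\mathbb S$ within $\alpha/4$ of $x_i$. Indeed, $f_y(x_i)=-y_i$, and the derivative of $f_y$ along the meridian through $x_i$ exceeds $3/4$ in $P_i$.

Call a set $Z\subseteq B^H(o,R)$ *$r$-sharp* if, for each $p\in Z$, the ball $B^H(p,\gamma)$ lies within Euclidean distance $r$ of $p$. Call $y\in[-\alpha,\alpha]^d$ *$\ell$-good* for such a set if each $Z\cap P_i$ contains points $a_i,b_i$ with $f_y(a_i)\in[2r,\ell]$ and $f_y(b_i)\in[-\ell,-2r]$.

► **Lemma 9.** *If $Z$ is $r$-sharp and the $\ell$-good vectors include a set of volume $v$, then $N_\Omega(o,R,\gamma)\ge v/(4\ell)^d$.*

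**Proof.** Let $y$ be good. Since $|\nabla f_y|<2$, the sets $\{a_i\}$ and $\{b_i\}$ form an instance. Suppose that an affine function $g=\mu f_y+\sum_j\beta_j\lambda_j$ is positive on the first set and negative on the second. Choose $i$ with $|\beta_i|=\|\beta\|_\infty$. Evaluate $g$ at $b_i$ if $\beta_i\ge0$, and at $a_i$ otherwise. By (6), $\|\beta\|_\infty<2|\mu|\ell$.

Thus $g$ is a multiple of some $f_{y'}$ with $\|y-y'\|_\infty<2\ell$. Each hyperplane therefore serves a set of good vectors of volume at most $(4\ell)^d$. ◀

The next lemma shows that a point close to many supporting hyperplanes has a small Hilbert ball.

► **Lemma 10.** *Let $p\in\operatorname{int}(\Omega)$. Suppose that $H(m)-\langle m,p\rangle\le\varepsilon$ for all $m$ in some Euclidean ball of radius $\sigma$. Then $B^H(p,\gamma)$ lies within Euclidean distance $(e^{2\gamma}-1)\varepsilon/\sigma$ of $p$.*

**Proof.** Let $q\in B^H(p,\gamma)$. Applying (1) to $u=H(m)-\langle m,\cdot\rangle$ gives $|\langle m,q-p\rangle|\le(e^{2\gamma}-1)\varepsilon$. Take for $m$ the two ends of the diameter parallel to $q-p$, and subtract. ◀

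### 4.2 A Polytope with Many Corners

Let $d\ge3$ and $J\ge1$. Define
$$\varepsilon=6e^{-2R},\qquad\sigma=(e^{2\gamma}\varepsilon/J)^{1/d},\qquad t=\varepsilon/\sigma,\qquad r=8(e^{2\gamma}-1)t .$$
Then $e^{2\gamma}t=J\sigma^{d-1}$. We assume that
$$\sigma\le\alpha/100,\qquad8J\sigma^{d-2}\le1.\tag{7}$$
It follows that $J\sigma^{d-1}\le t+r/2\le t+r\le\sigma$.

Take a Poisson process of intensity $\sigma^{1-d}$ on $\mathbb S$. Let $X$ consist of those points that have no other point of the process within distance $4\sigma$. (This is Matérn's hard-core process [10].) Let $Z$ be the set of points of $\mathbb S$ within distance $t$ of $X$, and let $K=\operatorname{conv}(Z\cup\frac12\mathbb B)$. Let $\Omega$ be any polytope with
$$K+\varepsilon\mathbb B\subseteq\Omega\subseteq K+2\varepsilon\mathbb B.$$

► **Lemma 11.** *The set $Z$ is $r$-sharp.*

**Proof.** By (2), every $p\in Z$ satisfies $d^H(o,p)\le\frac12\ln(6/\varepsilon)=R$.

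Let $p\in Z$ be within $t$ of $x\in X$, and let $|m-x|\le\sigma$. For $z\in\mathbb S$ we have
$$\langle m,z-p\rangle=\tfrac12\big(|m-p|^2-|m-z|^2\big).$$
If $z$ is within $t$ of $x$, this is at most $4t\sigma=4\varepsilon$. If $z$ is within $t$ of another point of $X$, then $|m-z|\ge2\sigma\ge|m-p|$, so it is at most $0$. For $z\in\frac12\mathbb B$, we have $\langle m,z\rangle\le(1+\sigma)/2\le\langle m,p\rangle$. Hence $H(m)-\langle m,p\rangle\le8\varepsilon$, and Lemma 10 applies. ◀

► **Lemma 12.** *There is $c=c(d)>0$ such that the following holds for each $i$ and each $y$ with $\|y\|_\infty\le\alpha/8$. With probability at least $1-\exp(-cJ\alpha^{d-2})$, some $z\in Z\cap P_i$ has $|f_y(z)|\le r$.*

**Proof.** The section $\Gamma=\mathbb S\cap\{f_y=0\}$ is a $(d-2)$-sphere of radius at least $1/2$ that passes within $\alpha/4$ of $x_i$. Choose $\gtrsim(\alpha/\sigma)^{d-2}$ sites on $\Gamma$, within $\alpha/2$ of $x_i$ and pairwise more than $10\sigma$ apart.

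For a site $s$, let $T_s$ be the set of points of $\mathbb S$ within distance $\sigma$ of $s$ and within geodesic distance $t+r/2$ of $\Gamma$. Its area is $\gtrsim\sigma^{d-2}\cdot J\sigma^{d-1}$. Let $E_s$ be the event that exactly one Poisson point lies within $5\sigma$ of $s$, and that this point is in $T_s$. These events are independent, and each has probability $\gtrsim J\sigma^{d-2}$. So none occurs with probability at most $\exp(-cJ\alpha^{d-2})$.

If $E_s$ occurs, its point belongs to $X$. Moving that point toward $\Gamma$ by at most $t$ gives the required $z$. ◀

To prove Theorem 1(ii) for $d\ge3$, take $\alpha=\alpha_0$ and let $J$ be a large constant. Then (7) holds once $R-\gamma$ exceeds a constant. For $\|y\|_\infty\le\alpha/16$, apply Lemma 12 to $y\pm3r\mathbf1$ and each $i$. It shows that $y$ is $4r$-good with probability at least $1/2$. For some outcome, therefore, the good vectors have volume $\gtrsim1$. Since
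$$r=8(1-e^{-2\gamma})J\sigma^{d-1}\lesssim\kappa\,e^{-2(R-\gamma)(d-1)/d},$$
Lemma 9 gives $N_\Omega\gtrsim r^{-d}\gtrsim e^{2(d-1)(R-\gamma)}/\kappa^d$. For $d=2$, the bound is attained by the ellipse (Lemma 13).

### 4.3 One Body for All Radii

We now prove Theorem 2. Let $d\ge3$, $\alpha=\alpha_0$, and $\beta=2^{1-d}\le1/4$.

**A Cantor set of corners.** For $u=\sum_jb_j2^{-j}\in[0,1)$, with the binary expansion not ending in all ones, put $\chi(u)=\sum_jb_j\beta^j$. If two numbers first differ in digit $j$, the larger one has a $\chi$-value greater by at least $\frac23\beta^j$. On a half-open dyadic interval of length $2^{-k}$, $\chi$ varies by at most $\beta^k$.

Let $\psi(u)=\int_0^u\chi$, which is convex. For $m\in[0,1)^{d-1}$, define
$$\zeta(m)=\Big(\chi(m_1),\dots,\chi(m_{d-1}),\ \sum_j\big(\psi(m_j)-m_j\chi(m_j)\big)\Big).$$
For $n\in[0,1)^{d-1}$,
$$\sum_j\psi(n_j)-\langle(n,1),\zeta(m)\rangle=\sum_j\big(\psi(n_j)-\psi(m_j)-\chi(m_j)(n_j-m_j)\big).\tag{8}$$
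The right side is nonnegative. It is at most $d\,2^{-kd}$ when $m$ and $n$ lie in the same dyadic cube of level $k$.

**The body.** Choose orthogonal maps $O_i$ with $O_ie_1=e_d$ and $O_ie_d=x_i$, and a small constant $s>0$. Independently for each $i$, choose a matrix $A_i$ uniformly from a tiny ball about $sO_i\operatorname{diag}(1,\dots,1,s)$, and a point $b_i$ uniformly from a tiny ball about $x_i$. Put $z_i(m)=b_i+A_i\zeta(m)$. If $s$ and then the radii of the balls are small enough, the following always hold.

- (a) Every $z_i(m)$ lies within $\alpha/8$ of $x_i$.
- (b) For $n\in[0,1]^{d-1}$, the vector $\nu_i(n)=A_i^{-T}(n,1)$ makes an angle of at most $\alpha$ with $x_i$.
- (c) If $v=(1,0,\dots,0,v_d)$ with $|v_d|\le1$, and $\|y\|_\infty\le\alpha$, then $\langle\nabla f_y,A_iv\rangle\in[s/2,2s]$.

Let $\Omega$ be the closed convex hull of $\frac12\mathbb B$ and all the points $z_i(m)$. By (a) and (b), the value $H(\nu_i(n))$ is the supremum over the points $z_i(m)$ with that same $i$. By (8),
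$$H(\nu_i(n))=\langle\nu_i(n),b_i\rangle+\sum_j\psi(n_j).$$

**Many hyperplanes meet all $d$ Cantor sets.** Fix a large $k$, and put $t=s\beta^{k+1}/8$. For each of the $\beta^{-k}$ lower corners $m$ of the level-$k$ cubes, let $m'=m+2^{-k-1}e_1$. Let $c(m)$ be the midpoint of $\zeta(m)$ and $\zeta(m')$.

If two corners $m,\tilde m$ first differ in digit $j$ of some coordinate, then $|c(m)-c(\tilde m)|\ge\frac23\beta^j$. Given $m$ and $j$, there are at most $\beta^{j-1-k}$ such corners $\tilde m$. Hence
$$\sum_{\tilde m\ne m}|c(m)-c(\tilde m)|^{-1}\lesssim k/t.\tag{9}$$

For $y\in Y=[-\alpha,\alpha]^d$, let $S_i(y)$ count the corners $m$ with $|f_y(b_i+A_ic(m))|\le t$. Let $S=\prod_iS_i$. By (6) and (a), each of the $\beta^{-kd}$ tuples of corners is counted on a subset of $Y$ of volume $\gtrsim t^d$. Thus $\int_YS\gtrsim1$ for every outcome.

Now fix $y$. Conditionally on $A_i$, a given $m$ is counted by $S_i(y)$ with probability $O(t)$. For both $m$ and $\tilde m$ to be counted, we also need
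$$|\langle\nabla f_y,A_i(c(m)-c(\tilde m))\rangle|\le2t,$$
which has probability $O(t/|c(m)-c(\tilde m)|)$. By (9), $\mathbb ES_i(y)^2\lesssim k$. By independence, $\mathbb E\int_YS^2\lesssim k^d$.

Markov's inequality and the Borel–Cantelli lemma give an outcome with $\int_YS^2\le k^{d+2}$ for all large $k$. Fix this outcome, and with it $\Omega$. By the Cauchy–Schwarz inequality,
$$\operatorname{vol}\{y\in Y:S(y)>0\}\gtrsim k^{-d-2}\qquad\text{for all large }k.\tag{10}$$

**Completing the proof.** From here on, constants may depend on $\gamma$. Put $\varepsilon=25e^{-2R}$, and let $k'$ be the least integer with $2^{-k'd}\le\varepsilon$. Let $Z$ consist of all the points $(1-\varepsilon)z_i(m)$. By (2), $Z\subseteq B^H(o,R)$.

Let $p=(1-\varepsilon)z_i(m)$. By (8), $H(\nu)-\langle\nu,p\rangle\lesssim\varepsilon$ whenever $\nu=\lambda\nu_i(n)$, with $1\le\lambda\le2$ and $n$ in the level-$k'$ cube of $m$. These vectors contain a ball of radius $\gtrsim2^{-k'}$. By Lemma 10, $Z$ is $r$-sharp for some $r\lesssim\beta^{k'}$. Take $k=k'-k_0$, where the constant $k_0$ is large enough that $2r+4\varepsilon\le t$.

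For a level-$k$ corner $m$, the monotonicity of $\chi$ gives $\zeta(m')-\zeta(m)=\beta^{k+1}v$ with $v$ as in (c). So
$$f_y(z_i(m'))-f_y(z_i(m))\in[4t,16t].$$
If $m$ is counted by $S_i(y)$, these two values lie in $[t,9t]$ and $[-9t,-t]$, respectively. Scaling the points by $1-\varepsilon$ changes the values by at most $4\varepsilon$. Hence every $y$ with $S(y)>0$ is $10t$-good. Lemma 9 and (10) give
$$N_\Omega\gtrsim t^{-d}k^{-d-2}\asymp e^{2(d-1)R}/R^{d+2}.$$
Together with Theorem 1(i), this establishes Theorem 2.

## 5 Ellipsoids and Polytopes

This section supplies the two comparisons used in the introduction.

► **Lemma 13.**

- *(i) If $\Omega$ is an ellipsoid and $R-\gamma$ exceeds a constant depending on $d$, then $N_\Omega\asymp e^{d(R-\gamma)}/\kappa^d$.*
- *(ii) If $\Omega$ is a polytope with $m$ vertices and $R\ge1$, then $N_\Omega\lesssim(mR/\kappa)^d$.*

**Proof.** (i) We may take $\Omega=\mathbb B$ and $o=0$. This is the Klein model, in which
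$$\cosh d^H(p,q)=\frac{1-\langle p,q\rangle}{\sqrt{(1-|p|^2)(1-|q|^2)}}.$$
Writing $u=1-|p|^2$ and $v=1-|q|^2$, we obtain
$$|p-q|^2=2\sqrt{uv}\cosh d^H(p,q)-u-v\le u\sinh^2d^H(p,q).$$
Rescale so that the Hilbert sphere of radius $R$ is $\mathbb S$. Then $Z=\mathbb S$ is $r$-sharp for $r=\sinh\gamma/\sinh R$. With $\alpha=\alpha_0$, every $y$ with $\|y\|_\infty\le\alpha/16$ is $4r$-good, since each of $f_{y\pm3r\mathbf1}$ vanishes somewhere on each $Z\cap P_i$. Lemma 9 gives the lower bound.

For the upper bound, return to $\Omega=\mathbb B$ and put $r=\sinh\gamma/\cosh R$. Write the separator as the zero set of $f=\langle a,\cdot\rangle-1+s$, with $|a|=1$ and $0<s\le1$. The hyperbolic sine of its distance from $p$ is
$$\frac{|f(p)|}{\sqrt{s(2-s)(1-|p|^2)}}.$$
So every data point has $|f(p)|\ge r\sqrt s$. Some data point has $0<f(p)\le s$, which gives $\sqrt s\ge r$ and $|f(p)|\ge r^2$.

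Round $a$ to a point of an $(r/10)$-net of $\mathbb S$, and round $\sqrt s$ down to a multiple of $r/10$. Since $|p-a|^2\le2(s-f(p))$, this changes $f(p)$ by at most
$$\frac{r\sqrt s}5+\frac{r|p-a|}{10}+\frac{r^2}{200}<|f(p)|.$$
There are $O(r^{-d})$ rounded functions, as required.

(ii) Normalize $\Omega$, let $v_1,\dots,v_m$ be its vertices, and put $\varepsilon=e^{-2R}$. Scale the separator $f$ so that $\|\nabla f\|_\infty=1$. Write a data point as a convex combination $p=\sum_j\mu_jv_j$. Let $f^+$ and $f^-$ be the sums of $\mu_j|f(v_j)|$ over the vertices where $f$ is positive and negative, respectively.

If both sums are nonzero, multiply the weights of the negative vertices by $f^+/f^-$ and renormalize. This gives a zero of $f$ which, by (1), is within Hilbert distance $\frac12|\ln(f^+/f^-)|$ of $p$. In all cases, therefore, $|f(p)|\ge(f^++f^-)\tanh\gamma$. By (3) and (4), we also have $|f(p)|\ge\kappa\varepsilon/(2d)$. Hence
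$$\frac{\kappa}{2d+2}\sum_j\mu_j\big(|f(v_j)|+\varepsilon\big)\le|f(p)|.$$

Divide $[-2\sqrt d,2\sqrt d]$ into $O(R/\kappa)$ intervals so that any two numbers $u,u'$ in one interval satisfy $|u-u'|<\kappa(|u|+\varepsilon)/(2d+2)$. Any affine function whose vertex values lie in the same intervals as those of $f$ then separates the instance. The interval endpoints define $O(mR/\kappa)$ hyperplanes in each of the $2d$ faces of $\{f:\|\nabla f\|_\infty=1\}$, which are $d$-dimensional. So there are $O((mR/\kappa)^d)$ patterns of intervals, and one function per pattern suffices. ◀

## 6 Online Classification

In this section we prove Theorem 3, and constants may depend on $\gamma$.

For the upper bound, take both orientations of each hyperplane in a minimum catalog, together with the two constant classifiers. One of these is correct on any finite sequence that satisfies the promise. The halving algorithm [9] predicts by a majority vote of the classifiers that have been correct so far. It makes at most $\log_2(2N_\Omega+2)$ mistakes, and Theorem 1(i) applies.

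For the lower bound, put $\alpha=1/R$. We first find an $r$-sharp set $Z$ such that
$$d\log_2(1/r)=\tfrac{2(d-1)}{\ln2}R-O(\log R)$$
and such that, for each $i$ and each $y$ with $\|y\|_\infty\le\alpha/8$, some $z\in Z\cap P_i$ has $|f_y(z)|\le2r$.

For $d=2$, use the circle from the proof of Lemma 13(i). For $d\ge3$, use Section 4.2 with $J=R^d$. Condition (7) holds for large $R$, and $r^{-d}\asymp e^{2(d-1)R}/R^d$. Lemma 12 fails with probability at most $e^{-cR^2}$. A union bound therefore covers every $i$ and all $e^{O(R)}$ vectors $y$ in a grid of mesh at most $r/2$. By (6), the required property extends to the remaining $y$.

The adversary maintains a cube of vectors $y$, with center $y^*$ and half-side $W$. Initially $y^*=0$ and $W=\alpha/8$. In each round it presents points $z_i\in Z\cap P_i$ with $|f_{y^*}(z_i)|\le2r$, for $i=1,\dots,d$, and it contradicts every prediction. By (6), all $y$ in the cube satisfy
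$$|f_y(z_i)+y_i-y_i^*|\le2r+\Lambda\alpha W .$$
So $f_y(z_i)\le-2r$ when $y_i-y_i^*\in[\Lambda\alpha W+4r,\,W]$, and $f_y(z_i)\ge2r$ on the mirror interval. Whatever labels are assigned, they agree, with Hilbert margin at least $\gamma$, with every $y$ in a subcube of half-side $\frac12(1-\Lambda\alpha)W-2r$.

After $T$ rounds, the half-side is at least
$$2^{-T}(1-\Lambda/R)^T\alpha/8-4r.$$
For $T=O(R)$ we have $(1-\Lambda/R)^T\gtrsim1$. The half-side is therefore still positive after $T=\log_2(1/r)-O(\log R)$ rounds. The learner has then made $dT$ mistakes, which establishes Theorem 3.

## 7 Conclusions

We have determined, up to constant factors in each fixed dimension, the worst-case number of large-margin classifiers in a Hilbert ball of radius $R\ge\gamma+R_0$. For $d\ge3$, the worst case is not hyperbolic space. It is attained by bodies with just enough sharp corners for a typical hyperplane to pass close to one.

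Our learner stores a catalog whose size can be exponential in $R$. It would be interesting to achieve the same leading constant with time polynomial in $R$ per prediction. A second question is whether some polynomial loss in Theorem 2 is unavoidable. For $d=3$, the construction is built on a four-corner Cantor set, whose projections have zero length in almost every direction [6]. This suggests that a single body may be unable to attain the bound of Theorem 1 at all radii.
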